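# A Square-Root Law for Congestion-Aware Matching with Known Time-Varying Arrival Rates

Claude

*Autonomous unpublished manuscript*

We study a service platform that must send each accepted job, on arrival, to the queue of one server. Jobs have unit length. Arrivals are independent and Poisson, with known rates that may change arbitrarily over time, as may staffing, compatibility and rewards. We characterize the assignment probabilities that such a platform can sustain, up to a polylogarithmic factor in queue length. Besides flow balance, every set of server-slot pairs needs a margin of flexible demand, spare capacity and waiting room proportional to the square root of its service capacity. Every rule with mean queue lengths at most $w\ge1$ obeys this law, even if it sees all future arrivals. Conversely, every plan that obeys it can be carried out online with all queues $O(w\log^8 n)$ with high probability, where $n$ bounds the number of server-slot pairs plus the expected demand. Hence, for known mean rewards in $[0,1]$, an online policy computable in expected polynomial time has this queue bound and earns the payoff of the best such clairvoyant rule, up to an additive $1/n$. If fixed mean rewards are unknown and the horizon repeats daily, regret against the same benchmark has square-root order in the number of days, up to logarithms. A logarithmic factor in queue length is unavoidable, and a polynomial factor is unavoidable if one job can occupy several servers.

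*Key words:* service platforms; matching; time-varying demand; square-root staffing; prophet inequality; queueing

## 1. Introduction

Appointment-based platforms commit a customer ("job") to a provider ("server") when the request is made. Good matches concentrate work on a few providers, so match quality is paid for with waiting. Sun and Zhao (n.d.) model this tension in online healthcare. They observe that the fluid linear program saturates its best servers, and they add a logarithmic barrier that leaves slack $1/V$ at every server. With $J$ servers and $T$ slots, mean queues are then at most $V+1$, and the barrier costs at most $JT/V$ in payoff.

This gives one achievable exchange rate between payoff and delay. It does not tell a particular platform what its best exchange rate is. Slack at every server is wasteful when servers can relieve one another. Demand also varies by the hour and physicians work in shifts, so the opportunities for relief come and go.

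In this paper we ask which matchings are compatible with short queues, and whether a platform that commits on arrival can find them. Our benchmark knows all arrivals in advance. It earns as much as possible subject to $\mathbb E[Q_j(t)]\le w$ for every server $j$ and slot $t$, where $Q_j(t)$ is the queue length. We assume unit-length jobs and independent Poisson arrivals. Rates and shifts are known but otherwise arbitrary.

Time variation makes this benchmark hard to approach. Suppose flexible patients arrive in the morning and patients who need a specific physician arrive in the afternoon. A clairvoyant arranges the morning to offset the afternoon's fluctuations. An online platform sees those fluctuations only after the flexibility has gone, and the same flexibility may never return.

Our first contribution is a law that every rule obeys. Let $U$ be any set of server-slot pairs, with service capacity $m(U)$. Its *margin* is the sum of three terms. The first is the expected demand that is split between $U$ and its complement. The second is the expected idle capacity in $U$. The third is $w$ for each maximal run of consecutive slots of one server in $U$. Theorem 1 shows that the margin is at least $\sqrt{m(U)}/9$, even for a clairvoyant.

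Our main contribution is the converse. Theorem 2 shows that any fluid plan with these margins can be executed online with queues $O(w\log^8 n)$, where $n$ measures the size of the instance. Theorem 3 deduces that an efficiently computable online policy earns the clairvoyant payoff up to $1/n$ over the whole horizon. The constant is absolute. We assume no stationarity, no resource pooling condition and no nondegeneracy of the fluid program, and the number of job types does not enter the queue bound.

The idea is to use each period's flexibility on the imbalance left by *earlier* periods. The square-root law lets us split the arrival noise into pieces, each of which could have been offset within its own time block. We use that block's flexibility to average the old imbalance across servers. A potential argument shows that this averaging compensates for the new piece, although it takes place before the piece is seen.

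The argument depends on the matching structure, and so does the result. If a job can place work on several servers, an online rule may need queues of order $\sqrt{J/\log J}$ where a clairvoyant needs only $O(\log J)$.

Section 2 reviews related work, and Section 3 states the model and the law. Sections 4 and 5 present and analyze the algorithm. Section 6 gives lower bounds and treats unknown rewards, and Section 7 concludes. All proofs are in the e-companion.

## 2. Literature Review

Our work connects four lines of research.

The first is matching and learning in queues. Hsu et al. (2022) and Kim and Vojnovic (2021) let jobs wait before they are assigned, whereas Sun and Zhao (n.d.) require assignment on arrival. Van Kempen et al. (2024) obtain polylogarithmic regret in skill-based queues. These papers assume stationary demand and compare with a fluid optimum. We compare with the best payoff attainable at a given service level.

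The second concerns payoff, delay and future information. Berry and Gallager (2002) and Neely (2006) derive trade-offs for classes of stationary systems. Spencer et al. (2014) show, for a single queue, that foresight removes a logarithmic factor from heavy-traffic delay. Neely (2010) competes with lookahead policies on arbitrary sample paths and needs no forecast, but his backlog bound is inversely proportional to the loss per slot. Prophet inequalities for matching allow known nonidentical distributions and guarantee a fraction of the offline payoff (Alaei et al. 2012). Kanoria (2026) approaches a clairvoyant benchmark for matching on a line. We are not aware of an earlier result that attains the full clairvoyant payoff, with polylogarithmic overhead, on arbitrary time-varying matching networks.

The third is square-root staffing (Halfin and Whitt 1981), including its time-varying form (Jennings et al. 1996). That rule sizes a server pool. Our law applies to every set of server-slot pairs and counts flexibility and waiting room alongside spare capacity.

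The fourth, and technically the closest, is balanced allocation on graphs. Bansal and Feldheim (2022) consider jobs that arrive at uniformly random edges of a fixed regular graph. Using Räcke's decomposition, they show that edge connectivity determines the achievable imbalance up to polylogarithmic factors. We borrow their use of flows to bias a two-way choice. In our setting the graph changes in every slot and the assignment probabilities must be preserved. We use oblivious routing (Räcke 2008) and vertex sparsifiers (Moitra 2009, Leighton and Moitra 2010, Englert et al. 2014) as black boxes. Applying a weak linear contraction in the direction of incoming noise is the idea behind the self-balancing walk of Alweiss et al. (2021). Our Proposition 3 is an entropy-type relative of the local divergence bounds of Rabani et al. (1998) and Sauerwald and Sun (2012).

## 3. Model

There are $I$ job types, $J$ servers and $T$ slots. The numbers $A_i(t)$ of type $i$ arrivals in slot $t$ are independent Poisson variables with known means $\lambda_i(t)$. Write $\Lambda=\sum_{i,t}\lambda_i(t)$. Server $j$ can complete a known number $m_j(t)\in\{0,1\}$ of jobs in slot $t$.

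A type $i$ job arriving in slot $t$ must receive an option from a known nonempty set $\mathcal O_i(t)\subseteq\{0,1,\dots,J\}$. Option $j\ge1$ sends the job to server $j$ and has mean reward $r_{ij}(t)\in[0,1]$. Option $0$, where available, declines the job and earns nothing. Let $\Gamma_{ij}(t)$ count the jobs given option $j$. Queues start empty and satisfy
$$Q_j(t+1)=\Big(Q_j(t)+\sum_i\Gamma_{ij}(t)-m_j(t)\Big)^+.\tag{1}$$
The model of Sun and Zhao has constant rates and rewards, $m\equiv1$ and $\mathcal O_i(t)=\{1,\dots,J\}$.

A *rule* is any such random assignment, jointly distributed with the arrivals. It is *online* if its decisions do not use later arrivals. Its payoff is
$$R=\sum_{i,j,t}r_{ij}(t)\,\mathbb E[\Gamma_{ij}(t)].$$
Counting only jobs completed by time $T$ would lower $R$ by at most $\sum_j\mathbb E[Q_j(T+1)]$.

Fix $w\ge1$. A rule is *$w$-feasible* if $\mathbb E[Q_j(t)]\le w$ for all $j$ and all $t\le T+1$. Let $\mathrm{OPT}(w)$ be the supremum of $R$ over $w$-feasible rules, online or not. This benchmark also covers platforms that postpone assignment, since each job can be labeled on arrival with the server that eventually takes it.

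Throughout, $n$ is any integer with $n\ge JT+\Lambda+2$, and $\ell=\log n$. The letter $C$ denotes absolute constants. We take $T$ to be a power of two. Appending slots without arrivals or service achieves this and affects only the constants.

A *plan* is a fluid description of a rule. It consists of probability vectors $p_{i\cdot}(t)$ supported on $\mathcal O_i(t)$, idle capacities $b_j(t)\ge0$ and backlogs $q_j(t)\in[0,w]$, such that $q_j(1)=0$ and
$$q_j(t+1)=q_j(t)+a_j(t)-m_j(t)+b_j(t),\qquad a_j(t):=\sum_i\lambda_i(t)p_{ij}(t).\tag{2}$$
Its *value* is $\sum_{i,j,t} r_{ij}(t)\lambda_i(t)p_{ij}(t)$.

For a set $U$ of server-slot pairs, let $m(U)$, $a(U)$ and $b(U)$ be the corresponding sums over $U$. Let $p_{it}(U)=\sum_{j:(j,t)\in U}p_{ij}(t)$, and let $\mathrm{runs}(U)$ count the pairs $(j,t)\in U$ with $(j,t+1)\notin U$. Define
$$\mathrm{flex}(U)=\sum_{i,t}\lambda_i(t)\min\{p_{it}(U),1-p_{it}(U)\},$$
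$$\mathrm{mar}(U)=\mathrm{flex}(U)+b(U)+w\,\mathrm{runs}(U).$$
A plan is *admissible* if it obeys the square-root law
$$\sqrt{m(U)}\le 9\,\mathrm{mar}(U)\qquad\text{for every }U.\tag{3}$$

**Theorem 1.** *For every $w$-feasible rule, online or not, there is an admissible plan with $\lambda_i(t)p_{ij}(t)=\mathbb E[\Gamma_{ij}(t)]$ for all $i,j,t$.*

For time-invariant plans, the law reduces to a minimum cut condition.

**Proposition 1.** *Consider a plan in which $m\equiv1$ and $\lambda,p,b$ do not depend on $t$. For a nonempty set $S$ of servers, put $p_i(S)=\sum_{j\in S}p_{ij}$ and*
$$\phi(S)=\sum_i\lambda_i\min\{p_i(S),1-p_i(S)\}+\sum_{j\in S}b_j .$$
*If $\phi(S)\ge1/(324w)$ for all $S$, the plan is admissible. If the plan is admissible, then $\phi(S)\ge1/(325w)$ whenever $T\ge325w^2|S|$.*

Thus each *set* of servers needs slack or flexibility of order $1/w$, whatever its size. Consider a ring of $J\ge3$ servers in which type $i$ has rate one and can be served by $i$ or $i+1$ for reward one, or declined. Leaving slack $1/V$ at every server loses $J/V$ per slot. Declining a fraction $1/(324wJ)$ of the jobs and splitting the rest evenly is admissible, and it loses only $1/(324w)$ per slot.

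## 4. Main Algorithm

The algorithm takes a plan as input and perturbs its probabilities in response to past arrivals.

We first encode the available perturbations in an undirected capacitated graph $G$. Its nodes are the pairs $(j,t)$ and a root $o$. We identify both $(0,t)$ and $(j,T+1)$ with $o$. For $j\ge1$, a *holding edge* of capacity $w$ joins $(j,t)$ to $(j,t+1)$. For $0\le k<j\le J$, a *lateral edge* joins $(j,t)$ to $(k,t)$, with capacity
$$c_{jk}(t)=c_{kj}(t)=\sum_i\lambda_i(t)p_{ij}(t)p_{ik}(t)+b_j(t)\mathbf 1\{k=0\}.$$
Edges of capacity zero are omitted, and $c_e$ denotes the capacity of edge $e$. Flows are signed. Flow on a lateral edge represents moving expected work between options, or changing idleness.

A *block* is a dyadic interval of slots. There are $K=\log_2T+1$ block lengths. For a block $B$, let $B^+$ be the next block of the same length, and give the last block a formal successor.

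The graph $G_B$ contains $o$, the nodes $(j,t)$ with $t\in B$, their lateral edges, and the holding edges between consecutive slots of $B$. It also has a new node for each server $j$, joined to $(j,\min B)$ by an edge of capacity $w$. These new nodes are its *terminals* $1,\dots,J$, and $o$ is terminal $0$.

We use two published results. In both, $\alpha=\lceil C\ell\rceil$ for a suitable absolute constant, and the objects can be computed in expected polynomial time.

**Fact 1 (Räcke 2008).** *In a connected capacitated graph with at most $n$ nodes and a root $o$, there are unit flows $f_v$ from each node $v$ to $o$, with $f_o=0$, such that $\psi_e(v):=f_v(e)$ satisfies*
$$\sum_{e'=\{u,v\}}c_{e'}\,|\psi_e(u)-\psi_e(v)|\le\alpha c_e\qquad\text{for every edge }e.\tag{4}$$

Here $f_v$ is the route from $v$ to $o$ in Räcke's mixture of trees. As a signed flow, $f_u-f_v$ is his route from $u$ to $v$. Inequality (4) is his competitive ratio applied to the demands $c_{e'}$.

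**Fact 2 (Leighton and Moitra 2010, Englert et al. 2014).** *In a capacitated graph with at most $n$ terminals, there are symmetric weights $h_{jk}\ge0$ and flows $g_{jk}$ of value $h_{jk}$ from terminal $j$ to terminal $k$, such that:*

*(a) $\sum_{j<k}|g_{jk}(e)|\le\alpha c_e$ for every edge $e$;*

*(b) for every set $S$ of terminals, $\sum_{j\in S,k\notin S}h_{jk}$ is at least the minimum capacity of a cut separating $S$ from the other terminals.*

Apply Fact 1 to $G$. Apply Fact 2 to each $G_B$, obtaining $h^B$ and $g^B$. Each terminal $j\ge1$ has a single edge, so (a) gives $\sum_kh^B_{jk}\le\alpha w$. For $x\in\mathbb R^J$, put $x_0=0$ and define the symmetric matrix $L_B$ by
$$(L_Bx)_j=\sum_{k=0}^Jh^B_{jk}(x_j-x_k).$$

We next split the noise by time scale. Let $N_j(t)$, also written $N(v)$ for $v=(j,t)$, be the number of jobs sent to $j$ in slot $t$ minus its conditional mean given the past. For each block define the flow
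$$F^B=\sum_{j}\sum_{t\in B}N_j(t)\,f_{(j,t)}.$$
This is a hindsight correction for the noise in $B$. It is used only for accounting. Let $D^B_j$ be its net outflow from the nodes $\{j\}\times B$ along lateral edges. If $B$ has halves $B'$ and $B''$, set
$$Z^B=D^B-D^{B'}-D^{B''}.$$
If $B$ is a single slot, set $Z^B=D^B$. The vector $Z^B$ is known when $B$ ends.

The algorithm keeps one imbalance vector for each block length, and $X^B$ is its value when $B$ begins. The parameters are
$$W=\lceil10^8\alpha^4K\ell^2w\rceil,\qquad\theta=\frac1{2\alpha KW}.$$

---

**Algorithm 1: Main Algorithm**

**Data:** a plan. Set $X^B=0$ for the first block of each length.

For each slot $t=1,\dots,T$:

**Step 1: Schedule the averaging.** For each block $B$ that starts at $t$, form the following flow in $G_B$:
$$\Xi^B=\theta\sum_{0\le j<k\le J}(X^B_j-X^B_k)\,g^B_{jk}.$$

**Step 2: Assign jobs.** Let $\gamma_{jk}(t)$ be the flow of $\sum_{B\ni t}\Xi^B$ on the lateral edge from $(j,t)$ to $(k,t)$, divided by $c_{jk}(t)$. It is zero if there is no such edge. Put $\hat\gamma(t)=\gamma(t)$ if all entries lie in $[-1,1]$, and $\hat\gamma(t)=0$ otherwise. For each type $i$ job, draw $j$ and $k$ independently from $p_{i\cdot}(t)$. Choose $j$ with probability $(1-\hat\gamma_{jk}(t))/2$, and otherwise choose $k$.

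**Step 3: Record the noise.** Compute $N(t)$. For each block $B$ that ends at $t$, set
$$X^{B^+}=X^B-\theta L_BX^B+Z^B.\tag{5}$$

---

Since $\hat\gamma$ is antisymmetric, Step 2 chooses option $j$ with probability
$$\hat p_{ij}(t)=p_{ij}(t)\Big(1-\sum_k\hat\gamma_{jk}(t)p_{ik}(t)\Big)\in[0,2p_{ij}(t)].\tag{6}$$

## 5. Analysis of the Main Algorithm

The square-root law enters the analysis through one consequence that can be checked efficiently. Call a plan, together with its flows from Fact 1, *certified* if
$$\Big(\sum_va(v)\psi_e(v)^2\Big)^{1/2}\le22\alpha c_e\qquad\text{for every edge }e\text{ of }G.\tag{7}$$

**Lemma 1.** *If (7) fails at an edge $e$, then some level set $U=\{v:|\psi_e(v)|>u\}$ satisfies $\lfloor\sqrt{m(U)}\rfloor>9\,\mathrm{mar}(U)$. In particular, every admissible plan is certified.*

All entries of $F^B,D^B,Z^B,X^B$ and $\gamma(t)$ are linear forms $\xi=\sum_v\psi(v)N(v)$ with deterministic coefficients. We identify such a form with its coefficients and write
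$$|\xi|_2=\Big(\sum_va(v)\psi(v)^2\Big)^{1/2},\qquad|\xi|_\infty=\max_v|\psi(v)|.$$
For $y\in\mathbb R^J$, with $y_0=0$, let
$$\mathcal V_B(y)=\sum_{0\le j<k\le J}h^B_{jk}|y_j-y_k|.$$
The next proposition says that a block creates imbalance only in directions in which it is also able to average.

**Proposition 2.** *For a certified plan, $|\langle y,Z^B\rangle|_2\le88\alpha\,\mathcal V_B(y)$ for every block $B$ and every $y\in\mathbb R_+^J$.*

We then need these contributions to stay small over many blocks, even when successive graphs are unrelated.

**Proposition 3.** *Let $B_1,B_2,\dots$ be any sequence of blocks. Let $y^1$ be a coordinate vector and $y^{s+1}=y^s-\theta L_{B_s}y^s$. Then $y^s\ge0$, $\sum_jy^s_j\le1$, and*
$$\sum_s\mathcal V_{B_s}(y^s)^2\le 2e\,\ell\alpha w/\theta.$$

Together, these propositions bound the imbalances at all times. This gives the converse of Theorem 1.

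**Theorem 2.** *Run Algorithm 1 on a certified plan, for example an admissible one. Then:*

*(i) with probability at least $1-n^{-7}$, $\max_{j,t}Q_j(t)\le Cw\ell^8$, and also $\mathbb E[\max_{j,t}Q_j(t)]\le Cw\ell^8$;*

*(ii) $\big|\mathbb E[\Gamma_{ij}(t)]-\lambda_i(t)p_{ij}(t)\big|\le n^{-3}\lambda_i(t)p_{ij}(t)$ for all $i,j,t$.*

Neither Theorem 1 nor Theorem 2 involves rewards. They show that an online platform can reproduce a clairvoyant's expected assignments type by type and slot by slot. Although (3) has exponentially many constraints, Lemma 1 lets us find a good plan efficiently. This yields our main result.

**Theorem 3.** *Suppose the mean rewards are known and a $w$-feasible rule exists. There is an online policy that satisfies the queue bounds of Theorem 2(i) and has payoff*
$$R\ge\mathrm{OPT}(w)-1/n.$$
*For rational data it can be computed in expected time polynomial in $I,J,T,\log n$ and the input length.*

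The bound has no counterpart of the barrier term $JT/V$. Apart from $1/n$, the policy gives up only the payoff that every $w$-feasible rule must give up. Lack of foresight and early commitment are paid for by the factor $C\ell^8$ in queue length. This factor compares the policy's largest queue with the benchmark's bound on mean queues.

## 6. Lower Bounds and Unknown Rewards

### 6.1. Lower Bounds

Some factor is needed even for one stationary queue. The following is a finite-horizon version of the phenomenon found by Spencer et al. (2014).

**Proposition 4.** *Let $I=J=1$, $\lambda\equiv2$ and $m\equiv1$. Jobs may be declined, and each accepted job earns one. Then $\mathrm{OPT}(1)\ge T-1$. Every online rule with payoff at least $\mathrm{OPT}(1)-1$ has $\max_t\mathbb E[Q(t)]\ge(1/4-o(1))\log T$.*

Theorem 3 also depends on each job having a single server. Define a *team job* as one that, if accepted, adds one unit of work to every server in a prescribed set.

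**Proposition 5.** *For every sufficiently large power of two $J$, there is an instance with team jobs, known time-varying rates and shifts, and $T,\Lambda=O(J\log J)$, with the following property. Some clairvoyant rule has $\mathbb E[Q_j(t)]=O(\log J)$ for all $j,t$. Every online rule whose payoff is at least that rule's payoff minus one has*
$$\max_j\mathbb E[Q_j(T+1)]=\Omega\big(\sqrt{J/\log J}\big).$$

### 6.2. Unknown Rewards

Return to the model of Section 3, and suppose the horizon is a day that repeats $M$ times with independent arrivals. Rewards are independent Bernoulli variables with unknown means $r_{ij}$ that do not depend on time. The backlog is cleared overnight, so all of a day's rewards are observed before the next day.

Take $n=\lceil IJM(T+\Lambda+2)\rceil$. Each morning, form the upper confidence bounds of Auer et al. (2002),
$$\hat r_{ij}=\min\big\{1,\ \bar r_{ij}+\sqrt{2\ell/s_{ij}}\big\}.$$
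Here $\bar r_{ij}$ is the average of the $s_{ij}$ observations so far, and $\hat r_{ij}=1$ if there are none. Then run the policy of Theorem 3 with rewards $\hat r$.

**Theorem 4.** *Suppose a $w$-feasible rule exists. With probability at least $1-n^{-6}$, all queues on all days are at most $Cw\ell^8$. The expected total reward is at least*
$$M\cdot\mathrm{OPT}(w)-6\sqrt{IJ\Lambda M\ell}-J(2\Lambda+I\ell)-4.$$

The first loss term is the usual bandit cost for $\Lambda M$ jobs. The second comes from updating only once a day. Neither depends on $w$, so in this setting the service target can be chosen without changing the learning guarantee.

## 7. Concluding Remarks

For unit jobs and known Poisson rates, one family of square-root inequalities determines, up to logarithms, which matchings are compatible with short queues. The answer is the same for a clairvoyant and for a platform that assigns on arrival, however demand varies over time.

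Several questions remain. First, the true overhead lies between $\log n$ and $\log^8n$. Our constants are large and we have run no numerical experiments, so the results do not establish practical performance. Second, our proofs do not cover service times that depend on both job and server, a case that lies between Theorem 3 and Proposition 5. Third, we have not treated errors in the demand forecast, or learning within a single horizon that never repeats.

## References

Alaei S, Hajiaghayi M, Liaghat V (2012) Online prophet-inequality matching with applications to ad allocation. *Proc. ACM EC*.

Alweiss R, Liu YP, Sawhney M (2021) Discrepancy minimization via a self-balancing walk. *Proc. STOC*. arXiv:2006.14009.

Auer P, Cesa-Bianchi N, Fischer P (2002) Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

Bansal N, Feldheim O (2022) The power of two choices in graphical allocation. *Proc. STOC*. arXiv:2106.06051.

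Berry RA, Gallager RG (2002) Communication over fading channels with delay constraints. *IEEE Trans. Inform. Theory* 48(5).

Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*.

Englert M, Gupta A, Krauthgamer R, Räcke H, Talgam-Cohen I, Talwar K (2014) Vertex sparsifiers: New results from old techniques. *SIAM J. Comput.* 43(4).

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

Halfin S, Whitt W (1981) Heavy-traffic limits for queues with many exponential servers. *Oper. Res.* 29(3).

Hsu WK, Xu J, Lin X, Bell MR (2022) Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Oper. Res.* 70(2).

Jennings OB, Mandelbaum A, Massey WA, Whitt W (1996) Server staffing to meet time-varying demand. *Management Sci.* 42(10).

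Kanoria Y (2026) Near-clairvoyant dynamic two-sided matching on the line. arXiv:2611.39087.

Kim J, Vojnovic M (2021) Learning to schedule in parallel-server queues with stochastic bilinear rewards. arXiv:2112.06362.

Kingman JFC (1962) Some inequalities for the queue GI/G/1. *Biometrika* 49.

Leighton FT, Moitra A (2010) Extensions and limits to vertex sparsification. *Proc. STOC*.

Moitra A (2009) Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size. *Proc. FOCS*.

Neely MJ (2006) Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE J. Sel. Areas Commun.* 24(8).

Neely MJ (2010) Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960.

Rabani Y, Sinclair A, Wanka R (1998) Local divergence of Markov chains and the analysis of iterative load-balancing schemes. *Proc. FOCS*.

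Räcke H (2008) Optimal hierarchical decompositions for congestion minimization in networks. *Proc. STOC*.

Sauerwald T, Sun H (2012) Tight bounds for randomized load balancing on arbitrary network topologies. *Proc. FOCS*.

Spencer J, Sudan M, Xu K (2014) Queuing with future information. *Ann. Appl. Probab.* 24(5):2091–2142.

Sun X, Zhao J (n.d.) Congestion-aware matching and learning for service platforms. Working paper.

van Kempen S, Sanders J, Sloothaak F, Wolf MG (2024) Learning payoffs while routing in skill-based queues. arXiv:2412.10168.

## E-Companion

The proofs appear in the order of the statements. We repeatedly use that $\mathrm{mar}(U)\ge w\ge1$ for nonempty $U$, and that $n\ge3$ and $\ell\ge1$.

**Proof of Theorem 1.** Let
$$\iota_j(t)=Q_j(t+1)-Q_j(t)-\sum_i\Gamma_{ij}(t)+m_j(t)\ge0$$
be the realized idleness. Set $q=\mathbb E[Q]$, $b=\mathbb E[\iota]$ and $p_{ij}(t)=\mathbb E[\Gamma_{ij}(t)]/\lambda_i(t)$. If $\lambda_i(t)=0$, choose any distribution on $\mathcal O_i(t)$. This is a plan.

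Fix a nonempty $U$, and let $\Gamma(U)$ count the jobs assigned to its pairs. Along a run of server $j$ from slot $s$ to slot $t$, the quantities $\sum_i\Gamma_{ij}-m_j+\iota_j$ sum to $Q_j(t+1)-Q_j(s)$. Hence
$$\mathbb E|\Gamma(U)-m(U)|\le b(U)+2w\,\mathrm{runs}(U).$$

Let $\Pi$ be the sum of $A_i(t)$ over the pairs $(i,t)$ with $p_{it}(U)\ge1/2$. It is Poisson, with mean $\nu$ say. For each such pair, the expected number of jobs assigned outside $U$ is $\lambda_i(t)(1-p_{it}(U))$. For each other pair, the expected number assigned inside $U$ is $\lambda_i(t)p_{it}(U)$. Thus $\mathbb E|\Gamma(U)-\Pi|\le\mathrm{flex}(U)$, and
$$\delta:=\mathbb E|\Pi-m(U)|\le2\,\mathrm{mar}(U).$$

It follows that $|\nu-m(U)|\le\delta$ and $\mathbb E|\Pi-\nu|\le2\delta$. If $\nu\ge1$, the fourth central moment of $\Pi$ is $3\nu^2+\nu\le4\nu^2$, and Hölder's inequality gives
$$\mathbb E|\Pi-\nu|\ge\frac{\nu^{3/2}}{(4\nu^2)^{1/2}}=\frac{\sqrt\nu}2.$$
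So $\sqrt\nu\le8\,\mathrm{mar}(U)$, which also holds when $\nu<1$. Therefore
$$m(U)\le\nu+\delta\le66\,\mathrm{mar}(U)^2,$$
which implies (3). ∎

**Proof of Proposition 1.** Suppose $\phi\ge1/(324w)$. If $U$ meets $\tau$ slots and $s$ servers, then $m(U)\le\tau s$ and
$$\mathrm{mar}(U)\ge\frac{\tau}{324w}+ws\ge\frac{\sqrt{\tau s}}9.$$

Conversely, take $U=S\times\{1,\dots,\tau\}$ with $\tau=\lceil324w^2|S|\rceil\le325w^2|S|$. Then (3) reads $\sqrt{\tau|S|}\le9\tau\phi(S)+9w|S|$. The last term is at most half of the left side. Hence $\phi(S)\ge\sqrt{|S|/\tau}/18\ge1/(325w)$. ∎

**Proof of Lemma 1.** Let $\mathrm{cap}(U)$ be the capacity of the edges of $G$ that leave $U$. The lateral edges contribute
$$\sum_{i,t}\lambda_i(t)p_{it}(U)(1-p_{it}(U))+b(U),$$
and a holding edge leaves the end of every run. Hence $\mathrm{cap}(U)\ge\mathrm{mar}(U)/2$.

Write $U_u=\{v:|\psi_e(v)|>u\}$, so that $|\psi_e|=\int_0^\infty\mathbf 1_{U_u}\,du$. None of these sets contains $o$. Minkowski's inequality and (4) give, respectively,
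$$\Big(\sum_va(v)\psi_e(v)^2\Big)^{1/2}\le\int_0^\infty\sqrt{a(U_u)}\,du,\qquad\int_0^\infty\mathrm{cap}(U_u)\,du\le\alpha c_e.$$
If (7) fails, some nonempty level set $U$ therefore has $\sqrt{a(U)}>22\,\mathrm{cap}(U)\ge11\,\mathrm{mar}(U)$.

Suppose that $\lfloor\sqrt{m(U)}\rfloor\le9\,\mathrm{mar}(U)$. Then $m(U)\le100\,\mathrm{mar}(U)^2$. Summing (2) over the runs of $U$ gives
$$a(U)\le m(U)+w\,\mathrm{runs}(U)\le101\,\mathrm{mar}(U)^2,$$
a contradiction. ∎

**Proof of Proposition 2.** The coefficients of $F^B(e)$ are those of $\psi_e$, restricted to $B$. Every node reaches $o$ along holding edges of capacity $w$, so (4) gives $\max_v|\psi_e(v)|\le\alpha c_e/w$. Together with (7),
$$|F^B(e)|_2\le22\alpha c_e,\qquad|F^B(e)|_\infty\le\alpha c_e/w.\tag{EC.1}$$

Define
$$Y^B=\sum_{t\in B}N(t)-D^B.$$
By flow conservation, $Y^B_j$ is the net outflow of $F^B$ from $\{j\}\times B$ along at most two holding edges. Also $Z^B=Y^{B'}+Y^{B''}-Y^B$, or $Z^B=N(t)-Y^B$ when $B=\{t\}$. Hence
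$$|Y^B_j|_2\le44\alpha w,\qquad|Y^B_j|_\infty\le2\alpha,\qquad|Z^B_j|_\infty\le6\alpha.\tag{EC.2}$$

We now build a flow $\Phi$ in $G_B$, linear in $N$, that is conserved at nonterminal nodes and has net outflow $Z^B_j$ at each terminal $j\ge1$. It will satisfy
$$|\Phi(e)|_2\le88\alpha c_e\qquad\text{for every edge }e\text{ of }G_B.\tag{EC.3}$$
We specify $\Phi$ on lateral edges. The holding or terminal edge entering $(j,t)$ then carries the total lateral outflow of server $j$ in the slots of $B$ from $t$ onward. This ensures conservation.

Suppose $B$ has halves $B'$ and $B''$. Use $F^{B''}$ on the lateral edges of $B'$, and $F^{B'}$ on those of $B''$. Since $F^B=F^{B'}+F^{B''}$, the total lateral outflow of server $j$ is $Z^B_j$. The flow $F^{B''}$ is conserved at nodes in $B'$, and $F^{B'}$ is conserved at nodes in $B''$. So the lateral outflow of a server over any subinterval of $B$ is a signed sum of at most four holding-edge values of these two flows. Now (EC.1) gives (EC.3).

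If $B=\{t\}$, use $F^B$ on the lateral edges. The terminal edge carries $N_j(t)-Y^B_j$. By (2), $|N_j(t)|_2=\sqrt{a_j(t)}\le\sqrt{1+w}\le2w$. So (EC.3) follows from (EC.1) and (EC.2).

For a set $S$ of servers, $\langle\mathbf 1_S,Z^B\rangle$ is the net flow of $\Phi$ across any cut separating $S$ from the other terminals. Take a minimum cut. The triangle inequality, (EC.3) and Fact 2(b) give
$$|\langle\mathbf 1_S,Z^B\rangle|_2\le88\alpha\,\mathcal V_B(\mathbf 1_S).$$
For $y\ge0$, we have $y=\int_0^\infty\mathbf 1_{\{y>u\}}\,du$ and $\mathcal V_B(y)=\int_0^\infty\mathcal V_B(\mathbf 1_{\{y>u\}})\,du$. The triangle inequality completes the proof. ∎

**Proof of Proposition 3.** Consider one step $y'=y-\theta L_By$ with $y\ge0$ and $\sum_jy_j\le1$. Write $h=h^B$. For $j\ge1$, put $P_{jk}=2\theta h_{jk}$ for $k\ne j$, and $P_{jj}=1-\sum_{k\ne j}P_{jk}$. These numbers are nonnegative because $2\theta\alpha w\le1$. Moreover,
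$$y'_j=\sum_{k=0}^JP_{jk}\,\frac{y_j+y_k}2 .$$
Thus $y'\ge0$. By symmetry of $h$, we also have $\sum_jy'_j=\sum_jy_j-\theta\sum_jh_{j0}y_j\le1$.

Let $\epsilon=1/\ell$, $\varphi(x)=x^{1+\epsilon}$ and $\Psi(y)=\sum_{j\ge1}\varphi(y_j)$. Apply Jensen's inequality to each $y'_j$ and group the terms by pairs:
$$\Psi(y)-\Psi(y')\ge2\theta\sum_{0\le j<k\le J}h_{jk}\Big[\varphi(y_j)+\varphi(y_k)-2\varphi\Big(\frac{y_j+y_k}2\Big)\Big].$$
For a pair $\{0,k\}$, Jensen's inequality actually yields $\varphi(y_k)-\varphi(y_k/2)$, which is at least the bracket shown.

Let $z_{jk}=\max\{y_j,y_k\}$, and omit the pairs with $z_{jk}=0$. On $(0,z_{jk}]$ we have $\varphi''\ge\epsilon z_{jk}^{\epsilon-1}$. Hence
$$\Psi(y)-\Psi(y')\ge\frac{\theta\epsilon}2\sum_{j<k}h_{jk}(y_j-y_k)^2z_{jk}^{\epsilon-1}.$$
Charging each pair to its larger endpoint and using Hölder's inequality,
$$\sum_{j<k}h_{jk}z_{jk}^{1-\epsilon}\le\alpha w\sum_{j\ge1}y_j^{1-\epsilon}\le\alpha wJ^\epsilon\le e\,\alpha w.$$
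By the Cauchy–Schwarz inequality, the last two displays give
$$\mathcal V_B(y)^2\le\frac{2e\,\ell\alpha w}\theta\big(\Psi(y)-\Psi(y')\big).$$
Sum over the steps, using $\Psi(y^1)=1$ and $\Psi\ge0$. ∎

**Proof of Theorem 2.**

*Concentration.* Given the past, the numbers of jobs sent to different servers in slot $t$ are independent Poisson variables. By (6), their means are at most $2a_j(t)$. Let $\xi$ be a linear form. Orthogonality gives $\mathbb E[\xi]=0$ and $\mathbb E[\xi^2]\le2|\xi|_2^2$. Since $e^x-1-x\le x^2$ for $|x|\le1$, conditioning slot by slot gives
$$\mathbb E[e^{s\xi}]\le\exp(2s^2|\xi|_2^2)\qquad\text{whenever }|s|\,|\xi|_\infty\le1.$$
Markov's inequality with $|s|=\min\{\sqrt{5\ell}/|\xi|_2,\ 1/|\xi|_\infty\}$ yields
$$\mathbb P\big(|\xi|>10\sqrt\ell\,|\xi|_2+10\ell\,|\xi|_\infty\big)\le2n^{-10}.\tag{EC.4}$$

*Imbalances.* Fix a server $j$ and a block $B$. List $B$ and the earlier blocks of the same length in reverse order, as $B_1=B,B_2,\dots$. Let $y^s$ be as in Proposition 3, starting from the $j$th coordinate vector. The matrices $L_{B_s}$ are symmetric, so unrolling (5) gives
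$$X^{B^+}_j=\sum_s\langle y^s,Z^{B_s}\rangle.$$
The summands involve disjoint sets of slots. By Propositions 2 and 3 and the choice of $\theta$ and $W$,
$$|X^{B^+}_j|_2^2\le(88\alpha)^2\,\frac{2e\,\ell\alpha w}\theta\le10^5\alpha^4K\ell wW\le\frac{W^2}{1000\,\ell}.\tag{EC.5}$$
By (EC.2) and $\sum_ky^s_k\le1$, we also have $|X^{B^+}_j|_\infty\le6\alpha$.

Thus the threshold in (EC.4) is at most $W$ for each $X^{B^+}_j$. By (EC.2), the same is true for each $Y^B_j$. Let $\mathcal G$ be the event that all these variables lie in $[-W,W]$. There are at most $4JT\le4n$ of them, so
$$\mathbb P(\mathcal G^c)\le8n^{-9}\le n^{-7}.$$

By Fact 2(a), $\Xi^B(e)$ is a linear combination of the entries of $X^B$ whose coefficients have absolute sum at most $2\theta\alpha c_e=c_e/(KW)$. On $\mathcal G$, therefore,
$$|\Xi^B(e)|\le c_e/K.\tag{EC.6}$$
Each slot lies in $K$ blocks. So on $\mathcal G$ we have $\hat\gamma(t)=\gamma(t)$ for all $t$.

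*Part (i).* Work on $\mathcal G$. Put $\hat b_j(t)=b_j(t)(1-\gamma_{j0}(t))\ge0$ and
$$S_j(t)=\sum_{s\le t}\Big(\sum_i\Gamma_{ij}(s)-m_j(s)+\hat b_j(s)\Big).$$
By (2), (6) and the definition of the capacities,
$$S_j(t)=q_j(t+1)+\sum_{s\le t}N_j(s)-\sum_{s\le t}\sum_{k\ne j}\gamma_{jk}(s)c_{jk}(s).\tag{EC.7}$$

The interval $[1,t]$ is a disjoint union of at most $K$ maximal blocks. For any block $B$, the vectors $Z$ of all its sub-blocks, including $B$ itself, sum to $D^B$. Hence
$$\sum_{s\le t}N(s)=\sum_{B\text{ maximal}}Y^B+\sum_{B\subseteq[1,t]}Z^B.$$

The last sum in (EC.7) is the lateral outflow of server $j$ under the flows $\Xi^B$ up to time $t$. By conservation, a completed block contributes the outflow at terminal $j$, which is $\theta(L_BX^B)_j$. A block in progress contributes the difference between a terminal-edge flow and a holding-edge flow. By (EC.6), this is at most $2w/K$ in absolute value, and there are at most $K$ such blocks.

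By (5), the terms $Z^B-\theta L_BX^B$ over the completed blocks of one length sum to the current imbalance for that length. Combining these observations,
$$|S_j(t)|\le w+KW+KW+2w\le3KW.$$
From (1) and $\hat b\ge0$,
$$Q_j(t+1)\le\max_{0\le s\le t}\big(S_j(t)-S_j(s)\big)\le6KW\le Cw\ell^8.$$

Off $\mathcal G$, every queue is at most the total number of arrivals, whose second moment is $\Lambda^2+\Lambda\le n^2$. By the Cauchy–Schwarz inequality, this event contributes at most one to $\mathbb E[\max_{j,t}Q_j(t)]$.

*Part (ii).* Each $\gamma_{jk}(t)$ is a combination of entries of the vectors $X^B$ whose coefficients have absolute sum at most $1/W$. So $\mathbb E[\gamma_{jk}(t)]=0$, and (EC.5) gives $\mathbb E[\gamma_{jk}(t)^2]\le1$. Since $|\hat\gamma_{jk}(t)-\gamma_{jk}(t)|\le|\gamma_{jk}(t)|\mathbf 1_{\mathcal G^c}$,
$$\big|\mathbb E[\hat\gamma_{jk}(t)]\big|\le\mathbb P(\mathcal G^c)^{1/2}\le n^{-3}.$$
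Take expectations in (6) and use $\mathbb E[\Gamma_{ij}(t)]=\lambda_i(t)\mathbb E[\hat p_{ij}(t)]$. ∎

**Proof of Theorem 3.** By Theorem 2(ii), Algorithm 1 earns the value of a certified plan up to $\Lambda n^{-3}\le1/(2n)$. It therefore suffices to find a certified plan of value at least $\mathrm{OPT}(w)-1/(2n)$. One exists by Theorem 1 and Lemma 1. To compute one, we use the round-or-cut method (Carr et al. 2000).

Let $\mathcal P_\rho$ be the set of plans that have value at least $\rho$ and satisfy $\lfloor\sqrt{m(U)}\rfloor\le9\,\mathrm{mar}(U)$ for every $U$. Each of these conditions is a family of linear inequalities, obtained by choosing one side of every minimum in $\mathrm{flex}(U)$. So $\mathcal P_\rho$ is a rational polytope whose inequalities have polynomial encoding length.

Given a query point, first check the plan constraints and the value constraint, and return a violated one if there is any. Otherwise compute the flows of Fact 1 and test (7). If (7) holds, stop and output the plan. If it fails, search the level sets of Lemma 1 for a violating set $U$. Return the inequality for $U$ that uses the sides attaining the minima at the query point.

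Run the polynomial-time ellipsoid algorithm for nonemptiness (Grötschel et al. 1988, Section 6.4) with this oracle. If no plan is output, every answer was a valid separation both for $\mathcal P_\rho$ and for the empty set. The algorithm then declares emptiness, so $\mathcal P_\rho$ is empty. By Theorem 1, this implies $\mathrm{OPT}(w)\le\rho$.

The procedure thus succeeds at $\rho=0$ and fails at $\rho=n$. Bisect, keeping a successful lower endpoint and a failing upper endpoint, until they differ by at most $1/(2n)$. The last plan output has the required value. The remaining objects used by Algorithm 1 come from Fact 2 and linear algebra. ∎

**Proof of Proposition 4.** Define $\eta_{T+1}=0$ and, going backward, $\eta_t=(\eta_{t+1}+1-A(t))^+$. This is a Lindley recursion with increments of mean $-1$ and variance $2$. The bound of Kingman (1962), variance divided by twice the absolute drift, gives $\mathbb E[\eta_t]\le1$.

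Let the clairvoyant accept $\eta_{t+1}+1-\eta_t=\min\{A(t),\eta_{t+1}+1\}$ jobs in slot $t$. Induction in (1) gives $Q(t)\le\eta_t$. The number of accepted jobs is $T-\eta_1$. Hence $\mathrm{OPT}(1)\ge T-1$.

Now take an online rule with $\bar q=\max_t\mathbb E[Q(t)]$, and put $k=\lfloor2\bar q\rfloor$. For $t\le T-k$, the event $Q(t)\le k$ has probability at least $1/2$. Independently, slots $t,\dots,t+k$ have no arrivals with probability at least $e^{-4\bar q-2}$. If both events occur, the server idles in slot $t+k$. The payoff is $T$ minus expected idleness plus expected final backlog, so
$$R\le T+\bar q-\tfrac12(T-2\bar q)e^{-4\bar q-2}.$$
Thus $R\ge T-2$ forces $\bar q\ge(1/4-o(1))\log T$. ∎

**Proof of Proposition 5.** Let $\chi_1,\dots,\chi_{J-1}\in\{\pm1\}^J$ be the nonconstant rows of a Sylvester–Hadamard matrix. Let $S_k=\{j:\chi_k(j)=1\}$. Then $|S_k|=J/2$ and $\langle\chi_k,\mathbf 1_{S_l}\rangle=(J/2)\mathbf 1\{k=l\}$.

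Put $d=\lceil3\log J\rceil$. There are $J-1$ phases of $d+1$ slots each. All jobs in phase $k$ use the team $S_k$, and every accepted job earns one. In the first slot, $A_k\sim\mathrm{Poisson}(4d)$ optional jobs arrive. In the second, $\Pi_k\sim\mathrm{Poisson}(\log2)$ mandatory jobs arrive. The servers in $S_k$ work in the last $d$ slots of the phase, and there is no other service.

The clairvoyant accepts $\min\{A_k,(d-\Pi_k)^+\}$ optional jobs. Chernoff bounds give $\mathbb P(A_k<d)\le e^{-d}$ and $\mathbb E[(\Pi_k-d)^+]\le4e^{-d}$. Its payoff is therefore at least $(J-1)d-1$. Its queues never exceed $d+\sum_k(\Pi_k-d)^+$, which has mean at most $d+1$.

Let an online rule accept $u_k$ optional jobs in phase $k$, and let $\iota\in\mathbb R_+^J$ be its total idleness. Then
$$\Delta:=Q(T+1)-\iota=\sum_k(u_k+\Pi_k-d)\,\mathbf 1_{S_k}.$$
Let $\sigma_k=1$ if $\Pi_k\ge1$, and $\sigma_k=-1$ otherwise. These are independent fair signs, and $\sigma_k$ is independent of $u_k$. With $y=\sum_k\sigma_k\chi_k$, orthogonality gives
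$$\mathbb E\langle y,\Delta\rangle=\tfrac12J(J-1)\log2.$$

By Hoeffding's inequality, $\|y\|_\infty\le\sqrt{18J\log J}$ except with probability $2J^{-8}$. We always have $\|y\|_\infty\le J$, and $(\mathbb E\|\Delta\|_1^2)^{1/2}=O(J^2d)\le J^3$ for large $J$. So the exceptional event contributes at most $2$ to the expectation above. It follows that
$$\mathbb E\|\Delta\|_1=\Omega\big(J^{3/2}/\sqrt{\log J}\big).$$

The rule's payoff is $(J-1)d+(2/J)\,\mathbb E\sum_j\Delta_j$. If this is at least $(J-1)d-2$, then $\mathbb E\|\iota\|_1\le\mathbb E\|Q(T+1)\|_1+J$. Consequently $\mathbb E\|\Delta\|_1\le2\,\mathbb E\|Q(T+1)\|_1+J$, and the claim follows. ∎

**Proof of Theorem 4.** The queue bound follows from Theorem 3 and a union bound over $M\le n$ days.

Generate each pair's rewards in advance as an i.i.d. sequence. By Hoeffding's inequality, except with probability $2/n$, the average of the first $s$ rewards is within $\sqrt{2\ell/s}$ of its mean for all pairs and all $s\le n^2$. Total arrivals exceed $n^2$ with probability at most $1/n$. So each morning, except with probability $3/n$,
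$$0\le\hat r_{ij}-r_{ij}\le\delta_{ij}:=\min\big\{1,\,2\sqrt{2\ell/s_{ij}}\big\}\qquad\text{for all }i,j.$$

When this holds, Theorem 3 shows that the day's conditional expected payoff under $\hat r$ is at least $\mathrm{OPT}(w)-1/n$. When it fails, the day's regret is at most $\Lambda$. Since $M\le n$ and $M\Lambda\le n$, the total regret is at most $4$ plus the expected sum of $\delta_{ij}$ over all jobs sent to servers.

Let $A_i^*$ be the largest daily number of type $i$ arrivals, and let $\bar s_{ij}$ be the final count for pair $(i,j)$. When the pair's $s$th job is assigned, at least $s-A_i^*$ observations are available. The pair therefore contributes at most $A_i^*+4\sqrt{2\ell\bar s_{ij}}$.

The Poisson moment generating function gives
$$\mathbb E[A_i^*]\le\log M+(e-1)\sum_t\lambda_i(t).$$
The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\sum_{i,j}\sqrt{\bar s_{ij}}\le\sqrt{IJ\Lambda M}$. Summing over the pairs proves the theorem. ∎
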